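\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\par\noindent{\it Proof.}\ }
\newcommand{\eop}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{EIGENVALUES OF HADAMARD PRODUCTS OF GAUSSIAN RESOLVENTS\\
WITH COVARIANCE MATRICES, AND THE THRESHOLD FOR PERSISTENT STATES\\
IN LINEARIZED BIENENSTOCK-COOPER-MUNRO NETWORKS}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the linearized, noise-averaged equations for a network of $N$ BCM neurons with one deprived input each, the synaptic decay rates are the eigenvalues of the entrywise product $(I-L)^{-1}\circ C$. Here $L$ is the matrix of lateral connections and $C$ is the noise covariance. We take $L$ Gaussian, with variance $g^2/N$ and reciprocity $\tau\in(-1,1]$, in the stable range $g<1/(1+\tau)$. Of $C$ we assume only that its diagonal entries are comparable. As $N\to\infty$, correlations independent of $L$ give bounded lifetimes, by a non-Hermitian version of Schur's product theorem. Correlations chosen with full knowledge of $L$ can exempt only a bounded number of modes from this bound. We compute the longest lifetime over all correlation matrices. For $\tau<1$ it diverges at $g_c=1/\sqrt{2(1+\tau)}$, and above $g_c$ a bounded number of shared noise sources can keep a nonnegative weight vector fixed forever. For $\tau<1$ we also prove that $I-L$ loses diagonal stability exactly at $g_c$, and loses D-stability strictly between $g_c$ and the stability boundary.
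\end{abstract}

\maketitle

\section{Introduction}

Cortical cells of a young animal lose their response to a deprived eye, and the loss is smaller when the retina is silenced than when the lid is sutured \cite{ritten}. Silencing does not lower the mean firing rate in the lateral geniculate nucleus, but it makes the firing more correlated \cite{linden}. Working in the theory of Bienenstock, Cooper and Munro (BCM) \cite{bcm}, Bazzani, Castellani and Cooper \cite{bcc} traced the slower loss to small eigenvalues of the noise covariance $C$. For a single neuron and a random ensemble of covariances, they found a transition at which the spectrum reaches the origin.

They also considered a network with lateral connections $L$, following \cite{castel}. There the decay rates are the eigenvalues of the Hadamard (entrywise) product $(I-L)^{-1}\circ C$. They proposed that very long lifetimes appear once the fluctuations of symmetric random connections pass a threshold. This proposal supposes that the product has the form of their single-neuron ensemble; the product itself was not analyzed. It leaves open when a network can preserve synaptic states under correlated noise, and how many.

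In this paper we answer these questions for the same linearized, averaged equation. The connections are Gaussian, with strength $g$ and reciprocity $\tau\in(-1,1]$, and $g$ is below the value $g_s=1/(1+\tau)$ at which the activity becomes unstable. The covariance is arbitrary, provided its diagonal entries are comparable. All probabilistic statements concern the limit of many neurons.

If $C$ does not depend on $L$, the decay rates stay near an explicit convex set in the right half plane (Theorem 1). If $C$ may depend on $L$, only a bounded number of them can escape, although $C$ has of order $N^2$ free parameters (Theorem 2). We compute the longest lifetime over all correlation matrices and show that persistent states appear beyond $g_c=1/\sqrt{2(1+\tau)}$ (Theorem 3). So a threshold of the proposed kind exists, but it requires noise tuned to the connections. The interval $(g_c,g_s)$ is empty precisely in the symmetric case considered in \cite{bcc}. In the other cases, one shared noise source suffices near $g_s$, and no fixed number suffices all the way down to $g_c$ (Theorem 4).

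The problem is related to a question about random matrices that arises in ecology. Barker, Berman and Plemmons \cite{bbp} and Kraaijevanger \cite{kraa} characterized diagonal stability by testing against positive semidefinite matrices, the latter through Hadamard products. The sufficient condition $g<g_c$ for diagonal stability was used by Clenet, El Ferchichi and Najim \cite{clenet}. Gibbs, Grilli, Rogers and Allesina \cite{gibbs} found that an independent positive diagonal factor does not change the stability of a large random matrix. We show, for $\tau<1$, that $g_c$ is sharp, and that the second finding does not extend to all positive diagonal factors.

Spectra of random matrices with deterministic coefficients have been studied in \cite{ahmadian,aekn}, and Hadamard products of sample covariance matrices in \cite{benigni}. Our main external tool is the comparison with free operators of Bandeira, Boedihardjo and van Handel \cite{bbvh}. What has to be added is control that is uniform in the rank of $C$, and the treatment of covariances that depend on $L$.

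\section{BCM network in monocular deprivation}

Neuron $k$ receives a centered noise $x_k$ through a weight $w_k$ and has activity $y_k=x_kw_k+\sum_lL_{kl}y_l$. For small activity the BCM rule reads $\dot w_k=-\epsilon_kx_ky_k$, with $\epsilon_k>0$. We average over the noise as in \cite{bcc}, divide $w_k$ by $\sqrt{\epsilon_k}$, and put $C_{kl}=\sqrt{\epsilon_k\epsilon_l}\,\langle x_kx_l\rangle$. This gives
\begin{equation}
\dot w=-(G\circ C)\,w,\qquad G=(I-L)^{-1}. \label{dyn}
\end{equation}
The entry $C_{kk}$ is the decay rate of an isolated neuron. We fix $\theta\in(0,1]$ and let $\Cc_\theta$ be the set of real positive semidefinite $N\times N$ matrices with diagonal in $[\theta,1]$. Thus $\Cc_1$ is the set of correlation matrices. Let $\lambda(C)$ be the smallest real part of an eigenvalue of $G\circ C$. When it is positive, $1/\lambda(C)$ is the longest lifetime.

Write $C_{kl}=d_k\cdot d_l$ with $d_k\in\mathbb R^r$, and define $Je_k=e_k\otimes d_k$. For every matrix $M$,
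\begin{equation}
M\circ C=J^T(M\otimes I_r)J,\qquad \theta I\le J^TJ\le I. \label{J}
\end{equation}
Hence $\|M\circ C\|\le\|M\|$. If $L$ is symmetric with $\|L\|<1$, it also follows that
$$
\lambda(C)\ge \frac{\theta}{1+\|L\|}>\frac\theta2 .
$$
These are Schur's inequalities \cite{schur}. The second one excludes long lifetimes for such networks, whatever the law of the connections. We therefore allow asymmetry.

Let $\Gamma$ have independent standard Gaussian entries, and set
\begin{equation}
L=\sigma_+W_++\sigma_-W_-,\qquad W_\pm=\frac{\Gamma\pm\Gamma^T}{\sqrt{2N}},\qquad \sigma_\pm^2=\frac{g^2(1\pm\tau)}2,\qquad -1<\tau\le1 .
\end{equation}
The matrices $W_\pm$ are independent, and
\begin{equation}
\E L_{ij}L_{kl}=\frac{g^2}N(\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk}). \label{cov}
\end{equation}
The eigenvalues of $L$ asymptotically fill the ellipse $\mathcal E=\operatorname{conv}\{g(\zeta+\tau\bar\zeta):|\zeta|=1\}$ \cite{sommers}. We define
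\begin{equation}
g_c=\frac1{\sqrt{2(1+\tau)}},\qquad g_s=\frac1{1+\tau},\qquad
\K_\theta=\operatorname{conv}\Big\{\frac t{1-\zeta}:\ t\in[\theta,1],\ \zeta\in\mathcal E\Big\}.
\end{equation}
Unless otherwise stated, $0<g<g_s$. Then $\K_\theta$ is a compact subset of the open right half plane, and it contains $[\theta,1]$.

We write ``w.h.p.'' for ``with probability tending to one as $N\to\infty$''. The letter $c$ denotes positive constants independent of $N$. Singular values are ordered as $s_1\ge s_2\ge\cdots$, the $k$-th row of $U$ is $U_k$, and $\re M=(M+M^*)/2$. Inner products and Lipschitz constants for matrices refer to the Frobenius norm $\|\cdot\|_F$. We use Gaussian concentration throughout: an $\alpha$-Lipschitz function of $\Gamma$ exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2\alpha^2}$.

\section{Eigenvalues for correlations independent of the connections}

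Let $l_i$ be creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}$ and $l_i^*$ annihilates the vacuum. We use the following result from Sec.~2 of \cite{bbvh}.

\medskip\noindent{\sl Let $Z=A_0+\sum_i\xi_iA_i$, with $A_i$ Hermitian of order $d$ and $\xi_i$ independent standard Gaussians. Let $Z_{\rm free}=A_0\otimes1+\sum_iA_i\otimes(l_i+l_i^*)$. Put $\varsigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. With probability at least $1-e^{-t^2}$, the spectrum of $Z$ lies within $c(\sqrt{v\varsigma}\,(\log d)^{3/4}+vt)$ of that of $Z_{\rm free}$. For $y>0$, the matrix $\E(iy-Z)^{-1}$ differs in norm from the vacuum expectation of $(iy-Z_{\rm free})^{-1}$ by at most $c\,v^2\varsigma^2y^{-5}$. The constant $c$ is universal.}\medskip

For a matrix $x$ with $N\times N$ blocks of order $r$, let $\eta(x)=N^{-1}\sum_kx_{kk}$. We identify an $r\times r$ matrix $y$ with $I_N\otimes y$, and $L$ with $L\otimes I_r$. A block matrix $m$ defines two positive maps on $r\times r$ matrices,
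$$
\Phi_+(y)=g^2\eta(m^*ym),\qquad \Phi_-(y)=g^2\eta(mym^*).
$$
The next lemma does not require $g<g_s$. Its factorization is an operator-valued form of a standard Fock space device; see \cite{biane} for related scalar spectral computations.

\begin{lemma}
For every $B>1$ there is $B'$, independent of $r$, with the following property. Fix $r$. Let $g\le B$, and let $m$ be deterministic with
\begin{equation}
\|m\|\le B,\qquad \sum_{n\ge0}\Phi_\pm^n(I)\le BI. \label{hyp}
\end{equation}
Then $Y=I-(L-\tau g^2\eta(m))m$ satisfies $\|Y^{-1}\|\le B'$ w.h.p. Moreover $u^*Y^{-1}u'-u^*u'\to0$ in probability for deterministic unit vectors $u,u'$. Both statements are uniform in $m,u,u'$.
\end{lemma}

\pf Write $L=\sum_i\xi_iL_i$. Its free version is $a+b^*$, where $a=\sum_iL_i\otimes l_i$ and $b=\sum_iL_i^T\otimes l_i$. By (\ref{cov}), up to errors of norm $O(r\|x\|/N)$,
$$
a^*xa=g^2\eta(x),\qquad b^*xb=g^2\eta(x),\qquad b^*xa=\tau g^2\eta(x).
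$$
The errors are multiples of the partial transpose of $x$, whose norm is at most $r\|x\|$. Therefore
$$
Y_{\rm free}=(1-b^*m)(1-am)+o(1),
$$
and for fixed $n\ge 1$,
$$
\|(am)^n\|^2=g^2\|m^*\Phi_+^{n-1}(I)m\|+o(1),\qquad \|(b^*m)^n\|^2=\|\Phi_-^n(I)\|+o(1).
$$
The sum $\Sigma_\pm$ in (\ref{hyp}) satisfies $\Phi_\pm(\Sigma_\pm)=\Sigma_\pm-I\le(1-1/B)\Sigma_\pm$. Hence $\Phi_\pm^n(I)\le B(1-1/B)^nI$. For some $n=n(B)$ and all large $N$, both $n$-th powers thus have norm at most $1/2$. The two factors are then invertible, and $\|Y_{\rm free}^{-1}\|$ is bounded in terms of $B$ alone. The vacuum expectation of $(1-am)^{-1}(1-b^*m)^{-1}$ is $I$.

Apply the quoted result to $Z=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$, for which $\varsigma=O(1)$ and $v=O(\sqrt{r/N})$. Its first part bounds $Y^{-1}$. Next, the resolvents of $Z$ and $Z_{\rm free}$ at $iy$ are w.h.p.\ within $O(y)$ of those at $0$, and bilinear forms of $(iy-Z)^{-1}$ concentrate. The second part gives the last claim on letting $N\to\infty$ and then $y\to0$.\eop

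As a first application, let $x$ be the root in $(0,1)$ of $1/x+\tau x=1/g$, and take the scalar $m=\gamma:=x/g=1+\tau x^2>0$. Then $Y=\gamma(I-L)$. The same choice works for $tL$, with constants uniform in $t\in[0,1]$. Using a finite grid of values of $t$, we obtain a constant $B_0$ such that w.h.p.
\begin{equation}
\|L\|\le B_0,\qquad \sup_{0\le t\le1}\|(I-tL)^{-1}\|\le B_0 . \label{B0}
\end{equation}
We also obtain $G_{11}\to\gamma$ in probability.

It is convenient to regularize $G$ by
$$
H=(I-L)^T\big[\max\big((I-L)(I-L)^T,B_0^{-2}\big)\big]^{-1},
$$
with the maximum taken in the sense of functional calculus. Then $\|H\|\le B_0$ always, and $H=G$ w.h.p. The matrix $H$ is a block of the Lipschitz function $x/\max(x^2,B_0^{-2})$ of the Hermitian dilation of $I-L$. So $\Gamma\mapsto H$ is $cN^{-1/2}$-Lipschitz. Orthogonal invariance gives $\E H=\gamma_NI$ with $\gamma_N\to\gamma$, and concentration gives $\max_k|H_{kk}-\gamma|\to0$ in probability.

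Put $H^0=H-\gamma_NI$. A union bound over pairs of index sets, and over $1/4$-nets of the unit vectors supported on them, shows that for fixed $\rho\in(0,1)$, w.h.p.
\begin{equation}
\max_{|S|,|S'|\le\rho N}\|H^0_{SS'}\|\le\psi(\rho):=c\sqrt{\rho\log(e/\rho)}, \label{sparse}
\end{equation}
with $c$ independent of $\rho$.

We now construct the matrix $m$ needed for the Hadamard product. Fix $0<\delta<\dist(0,\K_\theta)$, and let $\partial$ be the closed curve $\{z:\dist(z,\K_\theta)=\delta\}$.

\begin{lemma}
Let $J$ be as in (\ref{J}), let $z\in\partial$, and put $A=I-JJ^T/z$. There is a block diagonal $m$ satisfying (\ref{hyp}) and
\begin{equation}
m^{-1}=A-\tau g^2\eta(m). \label{dyson}
\end{equation}
The constant $B$ is independent of $N,r,J,z$. It remains valid when $g$ is decreased and $\partial$ is kept fixed.
\end{lemma}

\pf We first show that if $T$ is a compression of a normal operator with spectrum in $\mathcal E$, then $G_T=(1-T)^{-1}$ has numerical range in $\K_1$. The inverse exists and is uniformly bounded because $\re T\le g/g_s<1$. Let $f$ be a unit vector, $\pi$ its spectral measure for the normal operator, and $\zeta_0=\langle f,Tf\rangle\in\mathcal E$ the mean of $\pi$. For $h=(1-T)f$ we have
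$$
|1-\zeta_0|^2\le\|h\|^2\le\int|1-\zeta|^2d\pi .
$$
So some mixture $\pi'$ of $\pi$ and the point mass at $\zeta_0$ has $\int|1-\zeta|^2d\pi'=\|h\|^2$. Its mean is still $\zeta_0$, and therefore
$$
\frac{\langle h,G_Th\rangle}{\|h\|^2}=\frac{\int(1-\zeta)^{-1}|1-\zeta|^2\,d\pi'}{\int|1-\zeta|^2\,d\pi'}\in\K_1 .
$$

Now take $\mathcal H=\bigoplus_{n\ge1}L^2(\{1,\dots,N\}^n;\mathbb C^r)$, with uniform probability measures. We call the $n$-th summand level $n$. Block diagonal matrices act on $\mathcal H$ through the first argument. In the same way $J$ acts on scalar functions, multiplying by $d_k$. The isometry
$$
(\ell f)(k_0,k_1,\dots,k_n)=f(k_1,\dots,k_n)
$$
satisfies $\ell^*x\ell=\eta(x)$ for block diagonal $x$. Since $\ell$ extends to a unitary, the first paragraph applies to $T=g(\ell+\tau\ell^*)$. It applies also to the compression $T_j$ of $T$ to the first $j$ levels. Thus $J^*G_TJ$ has numerical range in $\K_\theta$, and
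$$
(A-T)^{-1}=G_T+G_TJ(z-J^*G_TJ)^{-1}J^*G_T
$$
has norm at most a constant $B_1=B_1(g,\tau,\delta)$. The same bound holds for $T_j$.

Let $m_j$ be the level-one block of $(A-T_j)^{-1}$. Levels $2,\dots,j+1$ form $N$ copies of the system of depth $j$, indexed by the last argument. Schur's complement formula gives
$$
m_1=A^{-1},\qquad m_{j+1}=(A-\tau g^2\eta(m_j))^{-1}.
$$
These matrices are block diagonal and equal to their transposes. As $T_j\to T$ strongly and the inverses are uniformly bounded, $m_j$ converges to the level-one block $m$ of $(A-T)^{-1}$. Hence $m=m^T$, $\|m\|\le B_1$, and (\ref{dyson}) holds. The last equation also bounds $m^{-1}$.

For $\xi\in\mathbb C^r$, solve $(A-T)f=m^{-1}\xi$, with right side on level one. Then $f_1=\xi$. The equations on the levels above $n$ are copies of the original system with source $g\ell f_n$, so $f_{n+1}=gm\ell f_n$. Consequently
$$
\sum_{n\ge0}\xi^*\Phi_+^n(I)\xi=\|f\|^2\le B_1^2\|m^{-1}\|^2|\xi|^2 .
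$$
Since $m=m^T$, the matrix $\Phi_-^n(I)$ is the complex conjugate of $\Phi_+^n(I)$. This proves (\ref{hyp}). Decreasing $g$ only shrinks $\mathcal E$.\eop

The next lemma removes the restriction on the rank. Its second part is for Sec.~IV. It uses Grothendieck's inequality, in the manner of \cite{gv}: for vectors $p_i,q_j$ of norm at most one and a real matrix $M$,
$$
\Big|\sum_{ij}M_{ij}\,p_i\cdot q_j\Big|\le2\max_{u,u'\in\{\pm1\}^N}u^TMu'.
$$

\begin{lemma}
For every $\varepsilon>0$ there are integers $r,k$ and, for large $N$, a deterministic map $C\mapsto C'$ of $\Cc_\theta$ into its elements of rank at most $2r$, such that:

(i) $\|H\circ(C-C')\|\le\varepsilon$ w.h.p., uniformly over deterministic $C$;

(ii) w.h.p., $s_k(H\circ(C-C'))\le\varepsilon$ for all $C\in\Cc_\theta$ simultaneously.
\end{lemma}

\pf Write $C=C_1+C_2$, where $C_1$ is the spectral part of the $r$ largest eigenvalues. Then $\|C_2\|\le N/r$, so $(C_2^2)_{ii}\le N/r$. Divide the indices into $r$ groups of size at most $2N/r$. Let $(C_2')_{ij}=\sqrt{(C_2)_{ii}(C_2)_{jj}}$ within a group and zero otherwise, and put $C'=C_1+C_2'$. The difference $\Delta=C-C'$ has zero diagonal, so $H\circ\Delta=H^0\circ\Delta$. Its rows have squared norm at most $6N/r$.

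Let $\mathcal N$ be a $1/4$-net, of size at most $9^{Nk}$, of the operator norm unit ball of real $N\times k$ matrices. The variational formula for the sum of the $k$ largest singular values gives
$$
k\,s_k(H\circ\Delta)\le2\max_{U,V\in\mathcal N}\langle H^0\circ\Delta,UV^T\rangle .
$$
Let $S$ and $S'$ index the rows of $U$ and $V$ with squared norm above $k/(\rho N)$. Each set has at most $\rho N$ elements. By (\ref{J}) and (\ref{sparse}), the block $S\times S'$ contributes at most $2k\psi(\rho)$ to the inner product.

Let $P$ be $UV^T$ with this block set to zero. Using $|P_{ij}|\le|U_i||V_j|$, we get
$$
\|P\|_F^2\le k,\qquad \|P\circ\Delta\|_F^2\le\frac{12k^2}{\rho r}.
$$
For a deterministic family of differences $\Delta$, put $Z_P=\sup_\Delta\langle H^0,P\circ\Delta\rangle$. This function of $\Gamma$ is $ck(\rho rN)^{-1/2}$-Lipschitz. A union bound over $U,V$ shows that w.h.p., for every $\Delta$ in the family,
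$$
s_k(H\circ\Delta)\le\frac2k\max_P\E Z_P+c\sqrt{\frac k{\rho r}}+4\psi(\rho),
$$
where $c$ is independent of $k,\rho,r$.

For a family with one element, $\E Z_P=0$, and we use this bound with $k=1$. For the family of all differences, Grothendieck's inequality gives
$$
Z_P\le4\max_{u,u'\in\{\pm1\}^N}u^T(H^0\circ P)u'.
$$
The maximum is over $4^N$ centered variables, each $c\sqrt{k/N}$-Lipschitz. Hence $\E Z_P\le c\sqrt k$. Both claims follow by choosing $k$ large, then $\rho$ small, then $r$ large.\eop

The three lemmas give the following extension of Schur's inequalities to the non-normal matrix $G$.

\begin{theorem}
Let $0<g<g_s$ and $\delta>0$. There is a constant $B$ such that, uniformly over deterministic $C\in\Cc_\theta$, w.h.p.
$$
\|(z-G\circ C)^{-1}\|\le B\qquad\text{whenever }\dist(z,\K_\theta)\ge\delta .
$$
In particular, all eigenvalues of $G\circ C$ lie within $\delta$ of $\K_\theta$.
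\end{theorem}

\pf We may take $\delta$ small. Suppose first that $C$ has rank at most a fixed $r$. For $z\in\partial$ and $m$ from Lemma 2, we have $(A-L)m=Y$. Thus
$$
(z-G\circ C)^{-1}=z^{-1}+z^{-2}J^T(A-L)^{-1}J=z^{-1}+z^{-2}J^TmY^{-1}J .
$$
By Lemma 1 this is bounded w.h.p.\ by a constant independent of $r$. The same holds with $tL$ in place of $L$. By (\ref{B0}) and a finite grid, one bound $B_2$, independent of $r$, holds w.h.p.\ for all $(t,z)\in[0,1]\times\partial$.

At $t=0$ the eigenvalues are the numbers $C_{kk}\in\K_\theta$. They cannot cross $\partial$ as $t$ increases. The maximum principle then extends the bound $B_2$ to the exterior of $\partial$. For general $C$, apply Lemma 3(i) with $\varepsilon=1/(2B_2)$.\eop

For correlation matrices no smaller closed convex set will do, since the matrix of ones gives $G\circ C=G$. For $\tau\ge0$ the smallest real part in $\K_1$ is $1/(1+g/g_s)$. In that case correlations unrelated to the connections cannot even double the lifetime of an isolated neuron.

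\section{The number of long-lived modes}

We now let $C$ depend on $L$ in any way.

\begin{theorem}
Let $0<g<g_s$ and $\delta>0$. There is $n_0=n_0(g,\tau,\theta,\delta)$ such that w.h.p.\ the following holds for all $C\in\Cc_\theta$ simultaneously. At most $n_0$ eigenvalues of $G\circ C$, counted with algebraic multiplicity, lie at distance $\delta$ or more from $\K_\theta$.
\end{theorem}

\pf We may replace $G$ by $H$. The compact set $\{|z|\le B_0,\ \dist(z,\K_\theta)\ge\delta\}$ is covered by the exteriors of finitely many discs, each containing $\K_\theta$ in its interior. It suffices to treat one such disc, with center $z_0$ and radius $R$.

Put $p(z)=((z-z_0)/R)^n$. By Theorem 1 and Cauchy's formula on a slightly smaller circle, we can fix $n$ so that $\|p(H\circ C)\|\le1/8$ w.h.p., uniformly over deterministic $C$. The average of the $k$ largest singular values of $p(H\circ C)$ therefore has median at most $1/8$. It is a $c(kN)^{-1/2}$-Lipschitz function of $\Gamma$. Hence
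\begin{equation}
\mathbb P\big(s_k(p(H\circ C))>1/4\big)\le e^{-c_0kN}, \label{tail}
\end{equation}
where $c_0>0$ is independent of $k$ and $C$.

Choose $\varepsilon$ so that a perturbation of norm at most $2\varepsilon$, of a matrix of norm at most $B_0$, changes $p$ by at most $1/4$. Let $r,k_0$ be given by Lemma 3 for this $\varepsilon$. Each $C'$ is the Gram matrix of $N$ vectors in the shell $\theta\le|d|^2\le1$ of $\mathbb R^{2r}$. Round these vectors to a fixed net of the shell with $q$ points. By (\ref{J}), a fine enough net gives a matrix $C''\in\Cc_\theta$ with $\|H\circ(C'-C'')\|\le\varepsilon$.

There are at most $q^N$ possible matrices $C''$. Fix $k$ with $c_0k>\log q$. By (\ref{tail}), w.h.p.\ $s_k(p(H\circ C''))\le1/4$ for all of them.

By Lemma 3(ii), every $H\circ C$ is the sum of some $H\circ C''$, a matrix of norm at most $2\varepsilon$, and a matrix of rank at most $k_0$. The last term changes $p$ by a matrix of rank at most $nk_0$. So $s_{k_1}(p(H\circ C))\le1/2$, with $k_1=k+nk_0$. Also $\|p(H\circ C)\|\le B_3$ for a constant $B_3\ge1$.

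Suppose that $j\ge k_1$ eigenvalues lie outside the disc. Weyl's inequality between products of eigenvalues and of singular values gives
$$
1\le\prod_{i\le j}s_i(p(H\circ C))\le B_3^{k_1}\,2^{-(j-k_1)},
$$
which bounds $j$.\eop

Above the transition of the single-neuron ensemble in \cite{bcc}, every neighborhood of the origin contains a positive fraction of the decay rates. In the network (\ref{dyn}), a small enough neighborhood contains a bounded number, whatever the correlations.

\section{The longest lifetime and the critical connection strength}

We say that $C\in\Cc_1$ has {\it $r$ sources} if $C_{kl}=d_k\cdot d_l$ for $k\ne l$, with $d_k\in\mathbb R^r$ and $|d_k|\le1$. This describes $r$ noise signals shared by the population, together with private noise at each input.

The following criterion is a bounded-rank variant of the characterizations in \cite{bbp,kraa}. For $r=1$ and $\lambda=0$, condition (\ref{rev}) is the sign reversal condition of Fiedler and Pt\'ak \cite{fp}.

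\begin{lemma}
Let $\lambda<\min_kG_{kk}$ be real. Then $\lambda$ is an eigenvalue of $G\circ C$ for some $C$ with $r$ sources if and only if there is a nonzero $U\in\mathbb R^{N\times r}$ with
\begin{equation}
U_k\cdot(GU)_k\le\lambda|U_k|^2\qquad\text{for all }k. \label{rev}
\end{equation}
In that case $C$ can be chosen to have a nonnegative eigenvector for $\lambda$.
\end{lemma}

\pf If $U_k=w_kd_k$, then
\begin{equation}
((G\circ C)w)_k=d_k\cdot(GU)_k+G_{kk}(1-|d_k|^2)w_k . \label{act}
\end{equation}
For a real eigenvector $w$ this gives
$$
U_k\cdot(GU)_k-\lambda|U_k|^2=-(G_{kk}-\lambda)(1-|d_k|^2)w_k^2\le0 .
$$
The same identity shows that $U=0$ would force $w=0$.

Conversely, assume (\ref{rev}). Where $U_k=0$, put $d_k=0$ and $w_k=0$. Elsewhere put $\mu_k=U_k\cdot(GU)_k/|U_k|^2\le\lambda$, and take $d_k$ in the direction of $U_k$ with
$$
|d_k|^2=\frac{G_{kk}-\lambda}{G_{kk}-\mu_k}\in(0,1],\qquad w_k=\frac{|U_k|}{|d_k|}.
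$$
Then (\ref{act}) equals $\lambda w_k$ for every $k$.\eop

We need two further published results. The first is the strong convergence of $(W_+,-iW_-)$ to a free pair $(\mathsf s_+,\mathsf s_-)$ of standard semicircular elements: the normalized traces and the norms of all polynomials converge \cite{schultz,bbvh}. The second is Lehner's formula \cite{lehner}. For Hermitian matrices $A_i$ and free standard semicircular elements $\mathsf s_i$, it states that
$$
\max\operatorname{sp}\Big(A_0\otimes1+\sum_iA_i\otimes\mathsf s_i\Big)=\inf_{Z>0}\lambda_{\max}\Big(Z^{-1}+A_0+\sum_iA_iZA_i\Big).
$$

\begin{theorem}
(a) If $0<g<g_c$, then $\min_{C\in\Cc_1}\lambda(C)\to1/t_*$ in probability, where
\begin{equation}
t_*=1+\min\Big\{\frac1y+\sigma_+^2y+\sigma_-^2x\ :\ x,y>0,\ \ \frac1x+\sigma_+^2x+\sigma_-^2y\le1\Big\}. \label{tstar}
\end{equation}
For $\tau<1$,
$$
t_*=\frac{1-\tau}{4(1+\tau)}\,\frac1{1-g/g_c}+O(1)\qquad\text{as }g\uparrow g_c .
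$$

(b) If $g_c<g<g_s$, there is $r=r(g,\tau)$ such that w.h.p.\ some $C$ with $r$ sources has $(G\circ C)w=0$ for a nonzero $w\ge0$. For another $C$ with $r$ sources, $G\circ C$ has a negative eigenvalue.
\end{theorem}

\pf {\it A lower bound.} By (\ref{J}), $\lambda(C)\ge\lambda_{\min}(\re G)$ for every $C\in\Cc_1$. Put $\mathsf e=\sigma_+\mathsf s_++i\sigma_-\mathsf s_-$. Strong convergence and (\ref{B0}) show that $\mathsf G=(1-\mathsf e)^{-1}$ exists and that
$$
\lambda_{\min}(\re G)\to\lambda_*:=\min\operatorname{sp}(\re\mathsf G).
$$
The limiting trace is faithful. So the limiting eigenvalue distribution of $\re G$ charges every neighborhood of $\lambda_*$.

We have $\re\mathsf G=\mathsf G^*(1-\sigma_+\mathsf s_+)\mathsf G$. Thus $\lambda_*$ has the sign of $1-2\sigma_+=1-g/g_c$.

For $t>0$, the inequality $\re\mathsf G\ge1/t$ is equivalent to $\|\mathsf e+\alpha\|\le t/2$, where $\alpha=t/2-1$. After a rotation of the Hermitian dilation, this norm is the top of the spectrum of
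$$
\begin{pmatrix}\alpha+\sigma_+\mathsf s_+&\sigma_-\mathsf s_-\\ \sigma_-\mathsf s_-&-\alpha-\sigma_+\mathsf s_+\end{pmatrix}.
$$
The function minimized in Lehner's formula is convex and invariant under conjugation by $\operatorname{diag}(1,-1)$. We may therefore take $Z=\operatorname{diag}(x,y)$. The infimum is attained since $\sigma_+>0$. So $\re\mathsf G\ge1/t$ exactly when some $x,y>0$ satisfy
$$
\frac1x+\sigma_+^2x+\sigma_-^2y\le1,\qquad \frac1y+\sigma_+^2y+\sigma_-^2x\le t-1 .
$$
Hence $\lambda_*=1/t_*$ for $g<g_c$.

The first constraint forces $\sigma_-^2y\le1-2\sigma_+$, and equality is feasible at $x=1/\sigma_+$. For $\tau<1$ this gives $t_*=\sigma_-^2/(1-2\sigma_+)+O(1)$, which is the stated asymptotic form.

It remains to show that each $\lambda\in(\lambda_*,\gamma)$ is w.h.p.\ an eigenvalue for some $C$ with a bounded number of sources. This gives (b), since then $\lambda_*<0<\gamma$. It also completes (a); should the interval be empty, $C=I$ does so. By Lemma 4 we must solve (\ref{rev}).

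{\it An approximate solution.} Choose $\varepsilon\in(0,1)$ with $\lambda-3\varepsilon>\lambda_*$. Let $f\ge0$ be bounded and Lipschitz, positive at $\lambda_*$ and zero above $\lambda-3\varepsilon$. Put $M=f(\re H)$, and normalize $f$ so that $N^{-1}\operatorname{Tr}M\to1$. Then $\operatorname{Tr}(H-\lambda)M\le-3\varepsilon\operatorname{Tr}M$.

The diagonal entries of $M$, and those of $HM$, are identically distributed $cN^{-1/2}$-Lipschitz functions of $\Gamma$. So w.h.p.\ $H=G$ and
$$
\tfrac12\le M_{kk}\le2,\qquad ((G-\lambda)M)_{kk}\le-2\varepsilon\qquad\text{for all }k.
$$
Fix $\rho$ with $3\psi(\rho)<\varepsilon$ and put $n=\lfloor\rho N\rfloor$. We work on the event just described and on (\ref{sparse}).

Let $U=r^{-1/2}M^{1/2}\Xi$, where $\Xi$ is an independent standard Gaussian $N\times r$ matrix. Given $L$, the variables $|U_k|^2$ and $\beta_k=U_k\cdot((G-\lambda)U)_k$ have means $M_{kk}$ and $((G-\lambda)M)_{kk}$. Their variances are at most $c/r$. For a large fixed $r$ there is therefore a realization with no zero row and
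\begin{equation}
\sum_k\big[(|U_k|^2-2)_++(\beta_k+2\varepsilon)_+\big]\le \frac{cN}{\sqrt r}\le\varepsilon n . \label{good}
\end{equation}

{\it An exact solution.} Let $\mathcal Q=\{\chi\in[0,1]^N:\sum_k\chi_k\le n\}$, and identify $\chi$ with a diagonal matrix. Define
$$
F_k(\chi)=U_k\cdot\big((G-\lambda)(I-\chi)U\big)_k .
$$
By Brouwer's theorem, the map sending $\chi$ to the projection of $\chi+F(\chi)$ onto $\mathcal Q$ has a fixed point $\chi$. This point maximizes $\chi'\mapsto F(\chi)\cdot\chi'$ on $\mathcal Q$. Compare it with $\chi'=0$ and use $\gamma_N>\lambda$:
$$
0\le F(\chi)\cdot\chi\le\sum_k\chi_k\beta_k-\langle\chi U,H^0\chi U\rangle\le\sum_k\chi_k\beta_k+3n\psi(\rho).
$$
For the last step, $\chi$ is a convex combination of indicators of sets of size at most $n$. On each such set $\sum|U_k|^2\le3n$ by (\ref{good}), and (\ref{sparse}) applies.

If $\sum_k\chi_k=n$, then (\ref{good}) gives $\sum_k\chi_k\beta_k\le-\varepsilon n$, a contradiction. So the constraint on the sum is inactive. Maximality then implies $F_k(\chi)\le0$ whenever $\chi_k<1$. The nonzero matrix $(I-\chi)U$ therefore satisfies (\ref{rev}).\eop

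For symmetric connections (\ref{tstar}) gives $t_*=1+2g$, so tuning the noise gains nothing over Theorem 1. For any $\tau<1$ there is an interval of strengths where the activity is stable and tuned noise preserves a weight vector indefinitely. The noise amplitude need not be small for this: every input has unit variance.

\section{Few noise sources and the stability of random matrices}

Setting $V=GU$ in Lemma 4, we see that w.h.p.\ a persistent state with $r$ sources exists if and only if some nonzero $V\in\mathbb R^{N\times r}$ satisfies
\begin{equation}
V_k\cdot(LV)_k\ge|V_k|^2\qquad\text{for all }k. \label{V}
\end{equation}
A solution remains a solution when $g$ is increased.

\begin{theorem}
Let $-1<\tau<1$.

(a) For every $r$ there is $g'_r\in(g_c,g_s)$ such that, for $g\le g'_r$, w.h.p.\ (\ref{V}) has no nonzero solution. Then $G\circ C$ is nonsingular for every $C$ with $r$ sources.

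(b) There is $g''<g_s$ such that, for $g''\le g<g_s$, w.h.p.\ some principal submatrix of $L$ has a real eigenvalue larger than $1$. Then some $C$ with one source has a nonnegative persistent state. For $\tau=0$ one can take $g''=0.962$.
\end{theorem}

\par\noindent{\it Proof of (a).} Let $\mathcal T$ be the span of the eigenvectors of $W_+$ with eigenvalue at least $2-\rho$. For small $\rho$, the semicircle law gives $\dim\mathcal T\le\rho N$ w.h.p. The span of the top $\lfloor N/2\rfloor$ eigenvectors is uniformly distributed. Kashin's theorem \cite{kashin} says that w.h.p.\ every vector $x$ in such a subspace has $\|x\|_1\ge c\sqrt N|x|$, with $c$ universal.

Put $\Psi(V)=\sum_k|V_k\cdot(W_-V)_k|$. Condition on $W_+$, and let $V$ have columns in $\mathcal T$ and $\|V\|_F=1$. A rotation on the right makes the columns orthogonal without changing $\Psi$. The longest column $x$ has $|x|^2\ge1/r$, and $\sum_l(V_k\cdot V_l)^2\ge|x|^2x_k^2$. Hence, for large $N$,
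$$
\E\Psi(V)=\sqrt{\frac2{\pi N}}\sum_k\Big(\sum_{l\ne k}(V_k\cdot V_l)^2\Big)^{1/2}\ge\sqrt{\frac2{\pi N}}\big(|x|\,\|x\|_1-1\big)\ge\frac{c_1}r .
$$
The function $\Psi$ is $1$-Lipschitz in $W_-$, and $2\|W_-\|$-Lipschitz in $V$ on the unit ball. A net of $(cr)^{r\rho N}$ points is compatible with tail probabilities $e^{-cN/r^2}$ when $\rho=\rho(r)$ is small. So w.h.p.\ $\Psi(V)\ge c_1/(2r)$ for all such $V$.

Now let $g=(1+\varepsilon)g_c$, and suppose that $V$ solves (\ref{V}) with $\|V\|_F=1$. Summing over $k$ gives $\langle V,W_+V\rangle\ge2-2\varepsilon$. W.h.p.\ $\|W_+\|\le2+\varepsilon$. It follows that $V$ is within $\sqrt{3\varepsilon/\rho}$ of a matrix with columns in $\mathcal T$, and that $\|(I-\sigma_+W_+)V\|_F=O(\sqrt\varepsilon)$.

The numbers $\sigma_-V_k\cdot(W_-V)_k$ sum to zero. By (\ref{V}), their negative parts sum to at most $\|(I-\sigma_+W_+)V\|_F$. Since $\sigma_->0$, we get $\Psi(V)=O(\sqrt\varepsilon)$. For small $\varepsilon$ this contradicts the lower bound.\eop

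\par\noindent{\it Proof of (b).} Put $X=L/g$ and $\bar\tau=\sqrt{1-\tau^2}$. We shall find a fixed $z>1+\tau$ and a random set $S$ with $\det(z-X_S)<0$ w.h.p., where $X_S$ is the principal submatrix. Then $X_S$ has a real eigenvalue above $z$, and we take $g''=1/z$. The eigenvector, extended by zero, solves (\ref{V}) with $r=1$. The idea is to select $S$ so that an approximate eigenvector at the edge of the spectrum becomes an outlier. We detect it by a finite-rank determinant, as in \cite{tao}.

{\it Gaussian conditioning.} For a unit vector $u$ independent of $X$, the components of $Xu$ and $X^Tu$ orthogonal to $u$ are the projections of $v$ and $\tau v+\bar\tau h$. Here $v,h$ are independent $N(0,I/N)$ vectors, independent of the compression of $X$ to $u^\perp$. Start from the direction of a Gaussian vector $v_0$. Then repeat in the orthogonal complement, each time with the direction of the latest $v$. After a fixed number $n$ of steps,
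$$
X=QX'Q+F,\qquad F=\sum_{i=0}^{n-1}\big[v_{i+1}v_i^T+v_i(\tau v_{i+1}+\bar\tau h_i)^T\big]+o(1).
$$
The vectors $v_0,\dots,v_n,h_0,\dots,h_{n-1}$ are independent $N(0,I/N)$, and $X'$ is a copy of $X$ independent of them. Also $Q=I-P$, where $P$ projects onto the span of $v_0,\dots,v_{n-1}$. The error has bounded rank and norm tending to zero in probability.

Let $\mathsf V=(v_0,\dots,v_n)$ and $\mathsf H=(h_0,\dots,h_{n-1},0)$. On $\mathbb R^{n+1}$ let $\mathsf S$ be the shift, with $\mathsf Se_i=e_{i+1}$ for $i<n$ and $\mathsf Se_n=0$. Put $e=n^{-1/2}\sum_{i<n}e_i$. For $\kappa>0$ define
$$
S=\{j:\ \sqrt N\,(\mathsf He)_j\operatorname{sgn}(\mathsf Ve)_j\ge-\kappa\},
$$
and let $D$ be the coordinate projection onto $S$. The law of large numbers gives
\begin{equation}
\frac{|S|}N\to p,\qquad \mathsf V^TD\mathsf V\to pI,\qquad \mathsf H^TD\mathsf V\to\beta ee^T, \label{lln}
\end{equation}
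where $p=\mathbb P(\xi\ge-\kappa)$ for a standard Gaussian $\xi$, and $\beta=e^{-\kappa^2/2}/\pi$.

{\it The remaining random part.} Let $R$ be the restriction of $Q$ to $\mathbb R^S$, so that $X_S=R^TX'R+F_S$. By (\ref{lln}), $R^TR=I-P_S\ge(1-p-o(1))I$. For $z\ge1+\tau$, let $\mu\in(0,\sqrt p)$ be the unique root of $z=p/\mu+\tau\mu$. Put $\omega=p/\mu=z-\tau\mu$ and
$$
m=RR^T(z-\tau\mu RR^T)^{-1}.
$$
The matrix $RR^T$ has spectrum in $[0,1]$ and differs from $D$ by bounded rank. So $m$ is bounded, $\eta(m)\to\mu$, and $\eta(m^2)\to\mu^2/p<1$. Moreover
$$
z-X'RR^T=\big[I-(X'-\tau\mu)m\big](z-\tau\mu RR^T).
$$
Lemma 1 applies conditionally on the Gaussian vectors, with $g=r=1$. By a finite grid, $z-R^TX'R$ is w.h.p.\ invertible for all $z\ge1+\tau$. Its determinant is therefore positive there. Next,
$$
(z-R^TX'R)^{-1}=R^T(z-X'RR^T)^{-1}R\,(R^TR)^{-1}.
$$
By the last claim of Lemma 1, on bounded vectors independent of $X'$ the bilinear forms of this matrix agree up to $o(1)$ with those of $(z-\tau\mu R^TR)^{-1}=(\omega+\tau\mu P_S)^{-1}$.

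{\it The determinant.} Since $F$ has bounded rank, we conclude that
$$
\frac{\det(z-X_S)}{\det(z-R^TX'R)}=\frac{\det\big(I+\omega^{-1}(\tau\mu P_S-F_S)\big)}{\det\big(I+\omega^{-1}\tau\mu P_S\big)}+o(1).
$$
The denominator on the right tends to $(1+\tau\mu^2)^n>0$. For the numerator, write
$$
F-\tau\mu P=\mathsf V\big[(\mathsf S+\tau\mathsf S^T-\tau\mu\,\mathsf S^T\mathsf S)\mathsf V^T+\bar\tau\mathsf H^T\big]+o(1).
$$
By (\ref{lln}) and $p/\omega=\mu$, the numerator tends to
$$
\det\Big((I-\tau\mu\mathsf S^T)(I-\mu\mathsf S)-\frac{\beta\bar\tau}\omega ee^T\Big)
=1-\frac{\beta\bar\tau}\omega\,e^T(I-\mu\mathsf S)^{-1}(I-\tau\mu\mathsf S^T)^{-1}e .
$$
Both $\mathsf Se-e$ and $\mathsf S^Te-e$ tend to zero as $n\to\infty$. So this number is negative for a large fixed $n$, provided that
\begin{equation}
\beta\bar\tau>\omega(1-\mu)(1-\tau\mu)=p(z-1-\tau)+(1-p)\omega . \label{cond}
\end{equation}
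At $z=1+\tau$ we have $\omega\le2$. Also $1-p\le e^{-\kappa^2/2}/(\kappa\sqrt{2\pi})$. Thus (\ref{cond}) holds there with $\kappa=3/\bar\tau$, and by continuity it holds for some $z>1+\tau$.

For $\tau=0$, condition (\ref{cond}) reads $z<p+\beta$. At $\kappa=5/4$ we have $p>0.8943$ and $\beta>0.1457$, so $z=1.04$ is allowed.\eop

These results separate three classical notions. Call a real matrix $M$ {\it stable} if its eigenvalues have positive real part. Call it {\it D-stable} if $DM$ is stable for every positive diagonal $D$. Call it {\it diagonally stable} if $\re(DM)$ is positive definite for some such $D$.

\begin{corollary}
Let $-1<\tau<1$ and $0<g<g_s$, so that $I-L$ is stable w.h.p. Then w.h.p.\ $I-L$ is diagonally stable if $g<g_c$, and is not if $g>g_c$. W.h.p.\ it is D-stable if $g\le g_2'$, and is not if $g\ge g''$. Here $g_c<g_2'<g''<g_s$.
\end{corollary}

\pf Stability follows from Theorem 1 with the matrix of ones. For $g<g_c$, the choice $D=I$ shows diagonal stability. For $g>g_c$, Theorem 3 supplies a nonzero solution of (\ref{V}). It satisfies $\langle V,D(I-L)V\rangle\le0$ for every positive diagonal $D$.

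If $D(I-L)v=\zeta v$ with $\re\zeta\le0$, then $V=(\re v,\operatorname{Im}v)$ solves (\ref{V}) with $r=2$. Theorem 4(a) excludes this for $g\le g_2'$. For $g\ge g''$, take $D$ equal to $1$ on $S$ and small enough elsewhere. By continuity, $D(I-L)$ has an eigenvalue with negative real part.\eop

\section{Conclusions}

For the linearized, averaged BCM network with Gaussian lateral connections and stable activity, we have determined when correlated noise can preserve a synaptic state. Below $g_c$ no correlation matrix can do so, and the longest lifetime is given by (\ref{tstar}). Between $g_c$ and $g_s$ a bounded number of shared sources is enough. In that interval persistence requires correlations matched to the particular realization of the connections, and it is confined to a bounded number of modes. The interval is present whenever the connections are not fully symmetric.

The analysis keeps the approximations of \cite{bcc}: one modifiable input per neuron, fixed lateral connections and fixed modification thresholds. We have not treated the nonlinear rule or non-Gaussian asymmetric connections. We have also not located the transition for a given finite number of sources, or for D-stability, beyond showing that it lies strictly between $g_c$ and $g_s$.

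\end{document}
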